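# An Inverse-Square Law for the Onset of Learning in Mean-Field Chaotic Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-time dynamical mean-field theory (DMFT) of a random tanh network whose readout is fed back and trained towards a constant target, starting from the stationary chaotic state. For every gain $g>1$ and small learning rate $\alpha$, we prove that the output stays small until an explicit time $t_*\propto\alpha^{-2}$. It then reaches each sufficiently small fixed level below the target within a window $O(1/\alpha)$. The time to reach any fixed level below the target lies between $t_*-O(1/\alpha)$ and a constant times $\alpha^{-2}$. This determines the order of the critical time of the learning-induced transition whenever the target exceeds the critical feedback. The proof rests on a second result: for every $g>1$, the Sompolinsky–Crisanti–Sommers solution is locally exponentially stable under the full two-time equations.

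## 1 Introduction

A large random recurrent network becomes chaotic when its gain exceeds one, as Sompolinsky, Crisanti and Sommers (SCS) showed with DMFT [1]. Training a readout and feeding it back can replace this chaos by useful behavior [2]. Mean-field theories describe the trained network well [3, 4]. The course of training is harder to follow. It has been analyzed for linear networks [5, 6], and Fournier and Urbani derived and numerically integrated a DMFT for FORCE learning in a related chaotic model [7].

Vaidya [8] recently obtained closed two-time equations for a tanh network trained by a slow delta rule. In a quasi-static approximation, chaos disappears when the output reaches a critical value that does not depend on the learning rate $\alpha$. The time at which this happens was computed numerically for one value of $\alpha$. How does it depend on $\alpha$?

The natural guess is $1/\alpha$, the time scale of the learning rule. We prove that, in these equations and for small $\alpha$, the answer is $\alpha^{-2}$. Chaotic activity has zero time average, so the readout weights initially diffuse. They produce an output of order $\alpha$, and this output raises the gain of the feedback loop at a rate of order $\alpha^2$. Macroscopic learning starts only when that gain reaches one. We find this onset time with its exact constant, together with the trajectory leading up to it.

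To follow the network for so long, we need the chaotic DMFT solution to be stable against non-stationary perturbations. Crisanti and Sompolinsky [9] select this solution through a non-rigorous analysis of fluctuations. We know of no proof of its stability for general $g$. The difficulty is that the linearized equation has a growing mode when the variance is held fixed, namely the mode responsible for the positive Lyapunov exponent. Stability must come from the delayed response of the variance, which makes the spectral problem non-self-adjoint and nonlinear in the eigenvalue. We prove local stability for all $g>1$ using a maximum principle for a Wronskian.

Section 2 states the model and the results. Sections 3 and 4 describe the chaotic state and prove its stability. Section 5 follows the network through training, and Sections 6 and 7 discuss the outcome. Two appendices contain the technical estimates.

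## 2 The learning model and main results

With $\phi=\tanh$, the model of [8] can be written as

$$\dot x_i=-x_i+g\sum_jJ_{ij}\phi(x_j)+\sqrt N\,W^{fb}_i\,y,\qquad y=\frac1{\sqrt N}\sum_iw_i\phi(x_i),\qquad \dot w_i=\frac{\alpha}{\sqrt N}(A-y)\phi(x_i).$$

The $J_{ij}$ and $W_i^{fb}$ are independent centered Gaussians of variance $1/N$, and $w(0)=0$. The output $y$ and the target $A>0$ are those of [8] divided by $\sqrt N$.

Let $F(q_1,q_2,\Delta)=\mathbb E\,\phi(X_1)\phi(X_2)$ for centered Gaussians with variances $q_1,q_2$ and covariance $\Delta$. Define

$$\mathcal L\Phi(t,s)=\int_{-\infty}^t\int_{-\infty}^s e^{-(t-t')-(s-s')}\Phi(t',s')\,ds'dt'.$$

In integrated form, the DMFT equations of [8] are

$$\Delta=\mathcal L[g^2C+y\otimes y],\qquad C(t,s)=F\big(\Delta(t,t),\Delta(s,s),\Delta(t,s)\big),\tag{2.1}$$

$$y(t)=\alpha\int_0^t(A-y(s))\,C(t,s)\,ds.\tag{2.2}$$

**All our results concern these equations.** We make no claim about finite $N$.

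For $g>1$, the SCS state is the stationary solution $\Delta_*(t-s)=q\rho(t-s)$ of (2.1) with $y=0$ given by

$$\rho''=\rho-f(\rho),\quad \rho(0)=1,\quad\rho'(0)=\rho(\infty)=0,\qquad f(\rho)=\frac{g^2}{q}F(q,q,q\rho).\tag{2.3}$$

Its rate correlation is $C_*=qf(\rho)/g^2$. As in [8], training starts from this state: $y(t)=0$ and $\Delta(t,s)=\Delta_*(t-s)$ for $t,s\le0$. Appendix A shows that there is a unique solution.

Write $Q_T=(-\infty,T]^2$. A *$\gamma$-weight* is a positive symmetric function $\Omega(t,s)$ whose logarithm is $\gamma$-Lipschitz in each variable.

**Theorem 1 (stability of the chaotic state).** *For every $g>1$ there are $\gamma,\varepsilon_0,L>0$ with the following property. Let $T\ge0$, let $\Omega\le\varepsilon_0$ be a $\gamma$-weight, and let $\Delta$ be a bounded, uniformly continuous covariance kernel on $Q_T$. Suppose that*

$$|\Delta-\Delta_*|\le\Omega\ \text{ on }Q_0,\qquad|\Delta-g^2\mathcal LC|\le\Omega\ \text{ on }Q_T\setminus Q_0.$$

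*Then $|\Delta-\Delta_*|\le L\Omega$ on $Q_T$.*

The choice $\Omega=\varepsilon e^{-\gamma\max(t,s,0)}$ gives local exponential stability.

Let $Z$ be a standard Gaussian, and set

$$a=\mathbb E\phi'(\sqrt qZ),\qquad\theta=ga,\qquad k=\sqrt{1-\theta^2},\qquad\kappa=\frac{a^2}{k^2},\qquad K=\int_0^\infty C_*(\tau)\,d\tau.$$

We will see that $\theta<1$. The onset time is

$$\boxed{\,t_*=\frac1{2\kappa KA^2\alpha^2}\,}$$

Let $t_p$ be the first time at which $y=p$. The critical feedback $y_c$ of [8] is defined by

$$g^2\,\mathbb E\phi'(\sqrt{q_c}Z)^2=1,\qquad y_c^2=q_c-g^2\,\mathbb E\phi(\sqrt{q_c}Z)^2.$$

It is positive by the Gaussian Poincaré inequality. The critical time is $t_{\rm cr}=t_{y_c}$.

**Theorem 2 (onset of learning).** *For every $g>1$ there is $p_0=p_0(g)>0$ such that the following holds for each fixed $A>0$ as $\alpha\to0$.*

*(a) There is $L=L(g,A)$ such that, for $0\le t\le t_*-L/\alpha$,*

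$$y(t)=\frac{\alpha AK}{\sqrt{1-t/t_*}}\left[1+O\Big(e^{-k^2t/2}+\sqrt\alpha\log\frac1\alpha+\frac1{\alpha(t_*-t)}\Big)\right].$$

*(b) For each fixed $p\in(0,A)$ with $p\le p_0$,*

$$t_p=t_*+O(1/\alpha).$$

*Moreover $|\Delta-\Delta_*|\le L(g)\,p^2$ on $Q_{t_p}$.*

*(c) For each fixed $p\in(0,A)$,*

$$t_*-O(1/\alpha)\le t_p\le O(\alpha^{-2}).$$

*In particular, if $A>y_c$, then $t_{\rm cr}$ is finite and of exact order $\alpha^{-2}$.*

## 3 The chaotic state before learning

Let $b_n(\sigma)$ be the coefficient of $\phi(\sigma Z)$ on the normalized Hermite polynomial of degree $2n+1$. Mehler's formula gives

$$F(\sigma_1^2,\sigma_2^2,\Delta)=\sum_{n\ge0}b_n(\sigma_1)b_n(\sigma_2)\Big(\frac{\Delta}{\sigma_1\sigma_2}\Big)^{2n+1}.\tag{3.1}$$

Here $b_0=\sigma\,\mathbb E\phi'(\sigma Z)$, and the sign of $b_n$ does not depend on $\sigma$ (Appendix B). The function $F$ is odd in $\Delta$. By Gaussian integration by parts, all its derivatives are bounded on the cone of covariance matrices.

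At $\sigma=\sqrt q$, put

$$f_n=g^2b_n^2/q,\qquad d_n=f_n/(n+1),\qquad\delta_n=\sigma\partial_\sigma\log|b_n|.$$

Then $f(\rho)=\sum f_n\rho^{2n+1}$ and $f_0=\theta^2$. The linearization of (2.1) involves $V=f'(\rho)$ and $B=g^2\partial_{q_1}F(q,q,q\rho)$. By (3.1),

$$P:=f-\rho V-2B=\sum_nf_n(1-\delta_n)\rho^{2n+1}=\frac{g^2}q\,\mathbb E\big[(\phi(X_1)-X_1\phi'(X_1))\,\phi(X_2)\big].$$

Both functions in the expectation are odd and positive on $(0,\infty)$, so $P>0$ for $\rho>0$.

By energy conservation, (2.3) is solvable exactly when $\sum_{n\ge0}d_n=2\int_0^1f=1$. This sum tends to $g^2$ as $q\to0$ and to $0$ as $q\to\infty$. It is strictly decreasing, because $q\partial_qf=-P$. Hence $q$ is unique, and $k^2=\sum_{n\ge1}d_n>0$.

From now on $f,V,B,P$ are regarded as even functions of the lag $\tau$ through $\rho(\tau)$. Primes denote $\tau$-derivatives, and unmarked integrals run over $\tau>0$. Put $h=-\rho'$ and $r=h/\rho$. Energy conservation gives

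$$r^2=\sum_{n\ge1}d_n(1-\rho^{2n}),\qquad r'=\sum_{n\ge1}nd_n\rho^{2n}.\tag{3.2}$$

So $r$ increases from $0$ to $k$, and $\rho\asymp e^{-k\tau}$. Also $V-\theta^2$ and $B$ are $O(\rho)$, and $h''=(1-V)h$. Define

$$\eta=h+h'=\rho\,(r(1-r)+r')>0,\qquad\omega=\frac\eta{\rho-h}=r+\frac{r'}{1-r},$$

$$I=\int h^2=\int h\eta,\qquad\Pi(\tau)=\frac1I\int_\tau^\infty h\eta.$$

Note that $f=\rho+h'=\eta(1+1/\omega)$. Finally, write

$$P=(\lambda_0+\xi)f,\qquad G=\xi\,(1+1/\omega),$$

where the constant $\lambda_0>0$ is chosen so that $\xi=0$ at $\tau=0$.

The next lemma contains the quantitative information about tanh that we need. It is proved in Appendix B.

**Lemma 3.** *For every $g>1$, the function $\Gamma=e^{-\tau}V/\eta$ decreases strictly to zero, and*

$$2I\int\big((1/\omega)'\big)_++\left[\Big(I\int\Pi|G|\Big)^2+\Big(\frac{2I}{\lambda_0}\int|G'|\Big)^2\right]^{1/2}<1.\tag{3.3}$$

## 4 Stability of the chaotic state

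The linearization of $\Delta\mapsto g^2\mathcal LC$ at $\Delta_*$ is

$$\mathcal T\psi=\mathcal L\big[V(t-s)\psi(t,s)+B(t-s)(\psi(t,t)+\psi(s,s))\big].$$

Constants in this section depend only on $g$.

### 4.1 Absence of growing modes

**Proposition 4.** *Let $\operatorname{Re}\lambda\ge0$. Suppose that $\psi=e^{\lambda(t+s)/2}\chi(t-s)$ solves $\psi=\mathcal T\psi$, with $\chi$ even and $e^{-\lambda\tau/2}\chi(\tau)$ bounded for $\tau\ge0$. Then $\chi=0$.*

*Proof.* **Step 1: a scalar condition.** Applying $(1+\partial_t)(1+\partial_s)$ gives

$$H\chi=2B\cosh(\lambda\tau/2)\,\chi(0),\qquad H=(1+\lambda/2)^2-V-\partial_\tau^2.$$

Since $\chi'(0)=0$, a nonzero solution can be normalized by $\chi(0)=1$. Then $\chi_1=\chi-\rho\cosh(\lambda\tau/2)$ satisfies $\chi_1(0)=\chi_1'(0)=0$ and

$$-2H\chi_1=e^{\lambda\tau/2}[P+\lambda(\rho+h)]+e^{-\lambda\tau/2}[P+\lambda(\rho-h)].$$

Let $j\ne0$ be the decaying (Jost) solution of $Hj=0$. Its decay rate is

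$$\operatorname{Re}\sqrt{(1+\lambda/2)^2-\theta^2}\ \ge\ \sqrt{(1+\operatorname{Re}\lambda/2)^2-\theta^2}\ \ge\ k+\operatorname{Re}\lambda/2.$$

Thus $\varphi=e^{\lambda\tau/2}j$ and $\varphi'$ are $O(e^{-k\tau})$. Green's identity gives $\int jH\chi_1=0$, that is,

$$\lambda\mathcal M+\int\varphi\,(1+e^{-\lambda\tau})P=0,\qquad\mathcal M=\int\varphi\,\big[\rho+h+e^{-\lambda\tau}(\rho-h)\big].\tag{4.1}$$

For $\lambda=0$ we may take $\varphi=h$, and (4.1) contradicts $P>0$. Assume now that $\lambda\neq0$.

**Step 2: a maximum principle.** Set $\zeta=\varphi+\varphi'$, $W=\varphi h'-\varphi'h$ and $\widetilde W=e^{-\lambda\tau}W$. The equations for $j$ and $h$ give

$$\zeta'=(1+\lambda)\zeta-V\varphi,\qquad W'=-\lambda\zeta h,\qquad\widetilde W'=-\lambda e^{-\lambda\tau}\varphi\eta.\tag{4.2}$$

The first and third identities yield $\lambda\zeta(\tau)=-e^{(1+\lambda)\tau}\int_\tau^\infty\Gamma\widetilde W'$. Integrating by parts and using the second, we obtain

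$$W'(\tau)=-h(\tau)e^\tau\int_\tau^\infty|\Gamma'(x)|\,\big[W(\tau)-e^{-\lambda(x-\tau)}W(x)\big]dx.\tag{4.3}$$

The same computation, starting from $\eta'=\eta-Vh$ and $\Pi'=-h\eta/I$, shows that $\Pi$ solves (4.3) with $\lambda=0$. Hence, wherever $W\ne0$, the function $Y=|W|-|W(0)|\Pi$ satisfies

$$Y'(\tau)\le-h(\tau)e^\tau\int_\tau^\infty|\Gamma'(x)|\,[Y(\tau)-Y(x)]\,dx.$$

Now $Y$ vanishes at $0$ and at infinity. At a positive global maximum the left side would be zero and the right side negative. Therefore $Y\le0$.

If $W(0)=0$, then $W\equiv0$, and (4.2) gives $\varphi\equiv0$. So we may normalize $W(0)=1$. Then

$$|\widetilde W|\le|W|\le\Pi\le1,\qquad\varphi(0)=1/h'(0)>0.\tag{4.4}$$

**Step 3: a lower bound on $\lambda\mathcal M$.** We have $\int\varphi(\rho+h)=\varphi(0)+\int\zeta\rho$. By (4.2) and integration by parts,

$$\begin{aligned}\lambda\mathcal M&=\lambda\varphi(0)-\int\frac{W'}r-\int\frac{\widetilde W'}\omega\\&=\lambda\varphi(0)+\frac1I\int\big[\eta\rho+h(\rho-h)\big]+\int(\Pi-W)\frac{r'}{r^2}-\int(\Pi-\widetilde W)\Big(\frac1\omega\Big)'.\end{aligned}$$

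There is no boundary term at zero, since $\Pi-W=O(\tau^2)$ and $r\asymp\tau$ there. Also $\int\eta\rho=\frac12+I$ and $\int h(\rho-h)=\frac12-I$. With (4.4) and $r'>0$, this gives

$$I\operatorname{Re}(\lambda\mathcal M)\ge1-2I\int\big((1/\omega)'\big)_+.\tag{4.5}$$

**Step 4: conclusion.** By (4.2),

$$\int\varphi(h-h')=\int\zeta h=\frac1\lambda=\int e^{-\lambda\tau}\varphi\eta.$$

Since $f=(\rho+h)-(h-h')=(\rho-h)+\eta$, it follows that $\int\varphi(1+e^{-\lambda\tau})f=\mathcal M$. Insert $P=\lambda_0f+G\eta$ into (4.1), multiply by $\lambda$, and use $\lambda\varphi\eta=\lambda W-W'$ and $G(0)=0$. The result is

$$(\lambda+\lambda_0)\,\lambda\mathcal M=-\lambda\int WG-\int(W+\widetilde W)G'.$$

We have $|\lambda+\lambda_0|^2\ge|\lambda|^2+\lambda_0^2$. By (4.4) and Cauchy–Schwarz, $I|\lambda\mathcal M|$ is therefore at most the square root in (3.3). Together with (4.5), this contradicts (3.3). ∎

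### 4.2 From modes to nonlinear stability

Write $\|\psi\|_\Omega=\sup_{Q_T}|\psi|/\Omega$.

**Proposition 5.** *If $\gamma$ is small enough, then $\|\psi\|_\Omega\lesssim\|\psi-\mathcal T\psi\|_\Omega$ for every $T$, every $\gamma$-weight $\Omega$, and every bounded measurable symmetric $\psi$ on $Q_T$.*

*Proof.* Let $\gamma_0=k^2/2$. Let $X$ be the Banach space of complex measurable symmetric kernels on $Q_0$ with norm $\sup e^{\gamma_0\max(t,s)}|\psi|$. The equation $\psi=\mathcal T\psi$ is of Volterra type in $\max(t,s)$, so it extends each element of $X$ uniquely to $Q_x$ for $x>0$. Shifting back to $Q_0$ defines a semigroup $S_x$ on $X$.

Define $S_x^0$ in the same way from $\mathcal T_0=\theta^2\mathcal L$. In the weighted norm, $\mathcal T_0$ has norm at most $\theta^2/(1-\gamma_0)<1$. Hence $\|S_1^0\|\le e^{-\gamma_0}$.

For data in the unit ball of $X$, the functions $(\mathcal T-\mathcal T_0)\psi$ on $Q_1\setminus Q_0$ are uniformly Lipschitz and $O(e^{-\gamma_0|t-s|})$. This is because $V-\theta^2$ and $B$ decay at rate $k>2\gamma_0$. These functions form a precompact set by Arzelà–Ascoli. The difference between the two extensions is obtained from them by the bounded Volterra resolvent of $\mathcal T_0$. So $S_1-S_1^0$ is compact, and the essential spectral radius of $S_1$ is less than one.

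Suppose that the spectral radius of $S_1$ is at least one. Then $S_1$ has an eigenvalue of modulus at least one, with a finite-dimensional eigenspace. The elements of this space extend to solutions of $\psi=\mathcal T\psi$ on the whole plane, so they are continuous. The semigroup therefore acts continuously on this space and has a common eigenvector in it. That eigenvector is a mode excluded by Proposition 4. Hence $\|S_n\|$ decays exponentially.

Now let $\psi$ be bounded, and let $\psi_n\in X$ be its restriction to $Q_{T-n}$, shifted to $Q_0$. Gronwall's inequality gives

$$\|\psi_n-S_1\psi_{n+1}\|_X\lesssim\|\psi-\mathcal T\psi\|_\infty.$$

Iterating bounds $\|\psi_0\|_X$ by the same quantity. Applying this with every $T'\le T$ proves the claim for $\Omega=1$.

For general weights we use the conjugation argument of Combes and Thomas [10]. The kernel of $\mathcal T$ has exponential tails, so $\Omega^{-1}\mathcal T\Omega-\mathcal T$ has norm $O(\gamma)$ on bounded kernels. Apply the unweighted estimate to $\psi/\Omega$ and absorb this error. To ensure that $\psi/\Omega$ is bounded, first use the $\gamma$-weight $\Omega+\varepsilon$ and then let $\varepsilon\downarrow0$. ∎

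We fix such a $\gamma$ with $\gamma\le(1-\theta)/4$. In particular $\gamma\le k^2/4$.

*Proof of Theorem 1.* Put $\psi=\Delta-\Delta_*$ and $D=|\psi(t,t)|+|\psi(s,s)|$. Since $F$ is odd in $\Delta$, Taylor's formula gives

$$g^2(C-C_*)=V\psi+B\,(\psi(t,t)+\psi(s,s))+O\big(|\psi|D+(\rho+|\psi|)(\psi^2+D^2)\big).\tag{4.6}$$

Note that $\rho(t-s)\Omega(t,t)\lesssim\Omega(t,s)$. So when $\|\psi\|_\infty\le1$, the remainder is $O(\|\psi\|_\infty\|\psi\|_\Omega\,\Omega)$. On $Q_0$ we have $|\psi-\mathcal T\psi|\lesssim\Omega$ directly. Proposition 5 now gives, on each $Q_{T'}$ where $\|\psi\|_\infty\le1$,

$$\|\psi\|_\Omega\lesssim1+\|\psi\|_\infty\|\psi\|_\Omega.$$

First use the constant weight $\varepsilon_0$. If $\varepsilon_0$ is small, continuity in $T'$ gives $\|\psi\|_\infty\lesssim\varepsilon_0$. Then use $\Omega+\varepsilon$, absorb the last term, and let $\varepsilon\downarrow0$. ∎

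## 5 Time evolution during learning

Fix $p\in(0,A)$. Up to time $t_p$, both $y$ and $\Delta$ are nonnegative (Appendix A). Unless stated otherwise, constants may now depend on $g,A,p$. They never depend on $\alpha$ or on time.

### 5.1 Reduction to the feedback loop

Define filtered outputs, all zero for $t\le0$, by

$$\dot m_0=-m_0+y,\qquad\dot m_{n+1}=-m_{n+1}+\theta m_n,\qquad u=k^2\sum_{n\ge0}\theta^nm_n.$$

Then

$$\dot u=k^2(y-u).\tag{5.1}$$

This is the chaotic counterpart of the single-pole loop that Rivkind and Barak found at fixed points [3]. Set

$$\beta(t)=1-\kappa\alpha A\int_0^tu,\qquad\bar u(t)=\sup_{s\le t}e^{-\gamma(t-s)}u(s).$$

The next lemma shows that $1-\beta$ is the learned gain of the loop.

**Lemma 6.** *Let $p\le p_0$, where $p_0=p_0(g)\le1$ is small enough, and let $\alpha A\le1$. If $0<t_1\le t\le t_p$ and $\beta(t_1)\ge0$, then*

$$\alpha\int_0^{t_1}(A-y(s))C(t,s)\,ds=\alpha A\int_0^{t_1}C_*(t-s)\,ds+(1-\beta(t_1))\,u(t)+E,$$

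$$|E|\le L_1\bar u(t)^3+L_2\,\alpha\bar u(t)\Big(1+\int_0^{t_1}u^2\Big).$$

*Here $L_1$ depends only on $g$, and $L_2$ only on $g$ and $A$.*

*Proof.* Implied constants in this proof depend only on $g$. Let

$$U_s=\sup_{s'\le t}e^{-\gamma|s-s'|}u(s').$$

Then $0<U\le p$, the function $\log U$ is $\gamma$-Lipschitz, and $U_t=\bar u(t)$. By (5.1), $m_0\le u/k^2$. By induction, $m_n\le k^{-2}\theta_1^nU$ with $\theta_1=\theta/(1-\gamma)<1$.

Since $\mathcal L[y\otimes y]=m_0\otimes m_0$, Theorem 1 applies with $\Omega=k^{-4}U\otimes U$. For $\psi=\Delta-\Delta_*$ it gives

$$|\psi(s,s')|\lesssim U_sU_{s'}\le p^2\quad\text{on }Q_t.\tag{5.2}$$

Inserting this into (4.6) yields $g^2(C-C_*)=\theta^2\psi+O(\Omega_2)$, where

$$\Omega_2(s,s')=U_sU_{s'}\big(e^{-\gamma|s-s'|}+U_s^2+U_{s'}^2\big)$$

is a $3\gamma$-weight.

The kernel $\Lambda=\sum m_n\otimes m_n$ solves $\Lambda=\theta^2\mathcal L\Lambda+m_0\otimes m_0$. Hence

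$$\psi-\Lambda=\theta^2\mathcal L(\psi-\Lambda)+O(\Omega_2).$$

Because $\theta^2/(1-3\gamma)^2<1$, the Neumann series gives $\psi-\Lambda=O(\Omega_2)$. Therefore

$$C(t,s)=C_*(t-s)+a^2\sum_nm_n(t)m_n(s)+O(\Omega_2(t,s)).\tag{5.3}$$

We integrate the three terms against $\alpha(A-y(s))$ over $[0,t_1]$. Since $\dot u\ge-k^2u$, we have $u(s)^i\lesssim\int_s^{s+1}u^i$ for $s\le t_1-1$ and $i=1,2$. Consequently

$$\int_0^{t_1}U^i\lesssim1+\int_0^{t_1}u^i,\qquad i=1,2.\tag{5.4}$$

For the first term of (5.3), $C_*(\tau)\lesssim e^{-k^2\tau}$ gives $\int_0^{t_1} y(s)C_*(t-s)\,ds\lesssim u(t)$.

For the second term, integrate the equations for $m_n$ and $u$, and use $y=u+\dot u/k^2$ with $|\dot U|\le\gamma U$. This gives

$$\int_0^{t_1}m_n=\theta^n\int_0^{t_1}u+O\big((n+1)\theta_1^n\big),\qquad\int_0^{t_1}ym_n\lesssim\theta_1^n\Big(1+\int_0^{t_1}U^2\Big).$$

The main contribution is $a^2\sum_n\theta^nm_n(t)\cdot\alpha A\int_0^{t_1}u=(1-\beta(t_1))u(t)$.

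The third term contributes at most a constant times

$$\alpha AU_t\Big(1+\int_0^{t_1}U^2\Big)+U_t^3\,\alpha A\int_0^{t_1}U.$$

By (5.4) and $\beta(t_1)\ge0$, we have $\alpha A\int_0^{t_1}U\lesssim1$. Collecting the errors and using (5.4) again proves the lemma. ∎

We also need a lower bound that holds without smallness.

**Lemma 7.** *For any $p<A$ and $0\le s\le t\le t_p$,*

$$C(t,s)\gtrsim e^{-(t-s)}+m_0(t)m_0(s).$$

*Proof.* Let $a_t=\mathbb E\phi'(\sqrt{\Delta(t,t)}Z)$. Every term of (3.1) is nonnegative, so $C\ge a_ta_s\Delta$. Since $\Delta(t,t)\le g^2+A^2$, this gives $C\gtrsim\Delta$. Positivity in (2.1) gives $\Delta\ge m_0\otimes m_0$ and $\Delta(t,s)\ge e^{-(t-s)}\Delta(s,s)$. It remains to bound the variance from below.

Choose $q_1\in(0,q)$ with $\vartheta=g\,\mathbb E\phi'(\sqrt{q_1}Z)>1$. Consider an excursion of the variance below $q_1$ that starts at $t_0$. For $t,s$ within this excursion,

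$$\Delta(t,s)\ge q_1e^{-(t-t_0)-(s-t_0)}+\vartheta^2\int_{t_0}^t\int_{t_0}^se^{-(t-t')-(s-s')}\Delta(t',s')\,ds'dt'.$$

Iteration gives

$$\Delta(t_0+x,t_0+x)\ge q_1e^{-2x}\sum_n\frac{(\vartheta x)^{2n}}{n!^2}.$$

The sum is asymptotic to $e^{2\vartheta x}/\sqrt{4\pi\vartheta x}$. The right side therefore has a positive infimum over $x\ge0$. ∎

### 5.2 Evolution at early time

Let $T_1$ be the first time at which $\beta=\sqrt\alpha$, and put $R=\beta u/(\alpha AK)$. We work on the maximal interval on which $t\le T_1$, $R\le2$ and $y<\min(p_0,A/2)$. There, Lemma 6 with $t_1=t$ gives

$$\dot u/k^2=\alpha AK-\beta u+\mathcal E,\qquad\dot\beta=-\kappa\alpha Au,\qquad\mathcal E=E-\alpha A\int_t^\infty C_*.\tag{5.5}$$

Since $\beta$ decreases, $\bar u\lesssim\alpha/\beta\le\sqrt\alpha$. Also

$$\int_0^tu^2=\int\frac{u\,|d\beta|}{\kappa\alpha A}\lesssim\log\frac1\beta.$$

Using $\beta^2\ge\alpha$, we obtain

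$$|E|\lesssim\frac{\alpha^2}\beta\log\frac e\beta.\tag{5.6}$$

It follows that $y=u+\dot u/k^2=O(\sqrt\alpha)$ and

$$\dot R=k^2\beta\Big[1-R-\frac1K\int_t^\infty C_*+O\Big(\sqrt\alpha\log\frac1\alpha\Big)\Big],\qquad R(0)=0.$$

Thus $R\le1+o(1)$, and for small $\alpha$ the interval extends to $T_1$.

We have $\beta\ge\frac12$ for a time of order at least $\alpha^{-2}$. During that time the transient in $R$ decays at rate at least $k^2/2$, and afterwards it is negligible. Hence, up to $T_1$,

$$R\quad\text{and}\quad\frac{\beta y}{\alpha AK}\quad\text{both equal}\quad1+O\Big(e^{-k^2t/2}+\sqrt\alpha\log\frac1\alpha\Big).\tag{5.7}$$

Next, (5.5) gives

$$\frac d{dt}\beta^2=-\frac1{t_*}+2\kappa\alpha A\Big(\frac{\dot u}{k^2}-\mathcal E\Big).$$

After a bounded time $R\ge\frac12$, so $dt\lesssim\alpha^{-2}\beta\,|d\beta|$. By (5.6),

$$\int_0^t|\mathcal E|\lesssim1+\int_0^1\log(e/\beta)\,d\beta\lesssim1.$$

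Therefore

$$\beta(t)^2=1-t/t_*+O(\alpha)\quad(t\le T_1),\qquad T_1=t_*+O(1/\alpha).\tag{5.8}$$

Equations (5.7) and (5.8) prove Theorem 2(a). Since $y=O(\sqrt\alpha)$ up to $T_1$, they also prove the lower bounds on $t_p$ in (b) and (c).

### 5.3 Evolution at intermediate time

Decrease $p_0(g)$ so that $27L_1p_0^2\le\gamma/2$, and let $p\le p_0$. On $[T_1-1,T_1]$ we have $\beta=(1+o(1))\sqrt\alpha$. So (5.7) and the bound $R\le1+o(1)$ show that, at time $T_1$,

$$u\asymp\sqrt\alpha,\qquad\bar u\le2u,\qquad m_0\ge u/2.$$

We claim that the last two inequalities persist until $t_p$. As long as $\bar u\le3u$, Lemma 6 with $t_1=T_1$ gives

$$y(t)\ge\big(1-2\sqrt\alpha-27L_1u^2\big)u+\alpha\int_{T_1}^t(A-y(s))C(t,s)\,ds.\tag{5.9}$$

The integral is nonnegative, so $y\ge(1-\gamma)u$ for small $\alpha$. By (5.1), $e^{\gamma t}u$ is then nondecreasing, and $\bar u\le2u$ persists. Moreover

$$(1+\partial_t)\Big(m_0-\frac u2\Big)=\Big(1-\frac{k^2}2\Big)y-\frac{1-k^2}2u\ge0,$$

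so $m_0\ge u/2$ persists as well.

Put $z(t)=\alpha\int_{T_1}^tu$, and apply Lemma 7 to the integral in (5.9). We obtain constants $c,L>0$ such that

$$\dot u\ge c(\alpha+zu)-L(\sqrt\alpha+u^2)u,\qquad T_1+1\le t\le t_p.\tag{5.10}$$

Unless $t_p$ arrives first, three stages follow.

1. By (5.10), $u$ stays above a constant multiple of $\sqrt\alpha$. Thus $cz$ reaches $2L\sqrt\alpha$ within a time $O(1/\alpha)$.

2. At that moment $Y=u^2/z\gtrsim\sqrt\alpha$. From then on, whenever $Y\le c/(4L)$,
$$\dot Y/Y\ge cz-2Lu^2-\alpha u/z\ge cz/2-O(\alpha^{3/4})\gtrsim\sqrt\alpha.$$
So $Y$ reaches $c/(4L)$ within a time $O(\alpha^{-1/2}\log(1/\alpha))$, and it never falls below that value again.

3. Afterwards $\frac d{dt}\sqrt z=\frac12\alpha\sqrt Y\gtrsim\alpha$, while $\sqrt z\lesssim u\le p$. This can last only a time $O(1/\alpha)$.

Hence $t_p\le T_1+O(1/\alpha)$. Together with (5.8) and (5.2), this proves Theorem 2(b).

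### 5.4 Evolution at late time

Let $p<A$ be arbitrary. The network need no longer be close to the SCS state, but Lemma 7 still applies. With (2.2) it gives a constant $c>0$ such that

$$\dot m_0+m_0=y\ge c\alpha\Big(1+m_0\int_0^tm_0\Big),\qquad1\le t\le t_p.$$

So $m_0\gtrsim\alpha$ for $t\ge2$, and $c\alpha\int_0^tm_0\ge1$ after a time $O(\alpha^{-2})$. From then on $\dot m_0\ge c\alpha$. Since $m_0\le p$ up to $t_p$, we conclude that $t_p=O(\alpha^{-2})$. This completes the proof of Theorem 2. ∎

## 6 Comparison with the quasi-static theory

The early-time approximation of [8], $y\approx\alpha A\int_0^tC_*$, is the first term in Lemma 6. For small $\alpha$ it remains accurate for all $t\ll\alpha^{-2}$. In particular, the output tends to zero in the usual slow-learning limit with $\alpha t$ fixed. The constant in $t_*$ contains the factor $k^2$, which is small near $g=1$. The scales $t_*$ and $1/\alpha$ therefore need not be well separated at the values $g=1.3$, $\alpha=0.007$ simulated in [8].

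The diffusion of the weights can be read off from the identity $\frac d{dt}|w|^2=2\alpha(A-y)y$. Before onset, Section 5.2 gives

$$|w|^2=\frac2\kappa\Big(1-\sqrt{1-t/t_*}\Big)+o(1).$$

This grows linearly at first and accelerates as the loop gain approaches one. The condition $\beta=0$ is the analogue, for a learned readout, of the threshold at which a fixed rank-one structure generates a nonzero overlap [4].

Reference [8] also raises the case of weak targets. For fixed $A\le p_0(g)$, Theorem 2(b) shows that the output comes within any fixed distance of the target by time $t_*+O(1/\alpha)$. Until then the correlation function stays within $O(A^2)$ of the chaotic one. A weak target is thus reached, to any fixed accuracy, with the fast fluctuations intact.

## 7 Conclusion

In the DMFT of slow feedback learning started from the SCS state, the critical time is of order $\alpha^{-2}$ for every $g>1$ and every target above $y_c$. Learning begins at the explicit time $t_*$, after an inverse-square-root rise of the output. The proof also establishes the local exponential stability of the SCS solution for every $g>1$.

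Several questions remain open. We expect $t_{\rm cr}/t_*\to1$, but for levels above $p_0$ our upper bound matches only in order. The sharp constant there, and a proof that the network freezes and converges after $t_{\rm cr}$, call for a stability theory at strong feedback. At finite $N$, the diffusive mechanism suggests that onset is a first-passage event. This may explain the run-to-run variation of onset times reported in [8].

## Appendix A: Well-posedness of the DMFT equations

**The SCS kernel is a covariance.** We use Fourier rearrangement, as in [11]. For $M\ge1$ and $\varrho\in H^1(\mathbb R)$, let

$$\mathcal J(\varrho)=\frac12\int_{\mathbb R}\Big(\varrho'^2+k^2\varrho^2-\sum_{n=1}^Md_n\varrho^{2n+2}\Big).$$

By the Nehari method [12], the infimum of $\max_{x>0}\mathcal J(x\varrho)$ over $\varrho\neq0$ is attained, and each minimizer is a multiple of a nonzero critical point. By energy conservation, that critical point is unique up to sign and translation. Call its positive even version $\rho_M$.

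Replacing $\hat\varrho$ by $|\hat\varrho|$ preserves the quadratic terms and does not decrease any $\int\varrho^{2n+2}$. So some minimizer is positive definite, and hence so is $\rho_M$. As $M\to\infty$, the first integral

$$\rho_M'^2=\rho_M^2\Big(k^2-\sum_{n=1}^Md_n\rho_M^{2n}\Big)$$

and (3.2) show that $\rho_M\to\rho$ pointwise. Thus $\rho$ is positive definite.

**Existence, uniqueness and positivity.** Given a covariance kernel $\Delta$, solve the linear Volterra equation (2.2), in which $|C|\le1$, and evaluate the right side of (2.1). The result is again a covariance kernel. This map preserves the history on $Q_0$.

If $\Phi$ vanishes on $Q_0$, then

$$\sup_{Q_T}|\mathcal L\Phi|\le2\int_0^T\sup_{Q_x}|\Phi|\,dx.$$

Since $F$ is Lipschitz, Picard iteration from $\Delta_*$ converges on every $Q_T$ to the unique bounded solution. This solution is Lipschitz, being the image under $\mathcal L$ of a bounded kernel.

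If $A-y$ is replaced by $(A-y)_+$, the iteration also preserves $\Delta\ge0$ and $y\ge0$, by (3.1). The two problems agree until $y$ first reaches $A$.

## Appendix B: Proof of Lemma 3

### B.1 The Hermite coefficients

The logistic distribution is a scale mixture of centered Gaussians [13]. Hence $\tanh x=\mathbb E\operatorname{sign}(x+\Sigma Z)$ for some random $\Sigma>0$ independent of $Z$. It follows that $b_n(\sigma)$ equals the corresponding coefficient of the sign function multiplied by

$$\mu_n=\mathbb E\,\varsigma^{2n+1},\qquad\varsigma=\sigma/\sqrt{\sigma^2+\Sigma^2}.$$

The squared coefficients of the sign function are the Taylor coefficients of $\frac2\pi\arcsin$. So

$$\frac{f_n}{f_0}=\frac{\ell_nM_n}{2n+1},\qquad\ell_n=4^{-n}\binom{2n}n,\qquad M_n=(\mu_n/\mu_0)^2.\tag{B.1}$$

By Cauchy–Schwarz, $\nu_n=\mu_{n+1}/\mu_n\in(0,1)$ is nondecreasing. Write $\nu=\nu_0$. Since $\sigma\partial_\sigma\varsigma=\varsigma(1-\varsigma^2)$, we have $\delta_n=(2n+1)(1-\nu_n)$.

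The sequence $\delta_n$ is also nondecreasing. Indeed, the formula $\tanh x=\int_0^\infty\sin(tx)/\sinh(\pi t/2)\,dt$ gives, up to a factor independent of $\sigma$,

$$|b_n|\propto\int_0^\infty t^{2n}e^{-t^2/2}\frac{x}{\sinh x}\,dt,\qquad x=\frac{\pi t}{2\sigma}.$$

Thus $\delta_n$ is the mean of the increasing function $x\coth x-1$ under this density, and raising $n$ tilts the density to the right. Together with $\nu_n\ge\nu$, this yields

$$0\le\delta_n-\delta_0\le2n(1-\nu_n).\tag{B.2}$$

By (B.1), and since $2\int_0^1\arcsin=\pi-2$,

$$\frac{\nu^2}{12}\le\frac{k^2}{1-k^2}=\sum_{n\ge1}\frac{\ell_nM_n}{(2n+1)(n+1)}\le\pi-3.$$

Consequently

$$k<0.3525,\qquad\nu\le\sqrt{13}\,k,\qquad\nu\le5k(1-k).\tag{B.3}$$

For the last two bounds, use $\nu^2\le12k^2/(1-k^2)$ when $k\le13^{-1/2}$, and $\nu\le1$ otherwise. In both cases note that $5(1-13^{-1/2})>\sqrt{13}$.

### B.2 The shape of the correlation function

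Put $z=\rho^2$, $c=\sqrt{1-z}$ and $v=r(1+c)/c$. We claim that

$$r''\ge-\big(\tfrac52v-3r\big)r',\qquad v\le2k<0.705,\qquad r'\ge(v-r)(v-2r).\tag{B.4}$$

Compare the power series $r'=\sum nd_nz^n$ with that of $z(1+c)^{-5/2}$. By (B.1), the ratio of coefficient $n+1$ to coefficient $n$ in the first series is at most the left side of

$$\frac{(n+1)(2n+1)^2}{2n(n+2)(2n+3)}\le\frac{(4n+1)(4n+3)}{8n(2n+5)}.$$

The right side is the same ratio for the second series, because $(2/(1+c))^{5/2}={}_2F_1(\frac54,\frac74;\frac72;z)$. The inequality reduces to $14n^2+9n-2\ge0$.

The quotient $r'(1+c)^{5/2}/z$ of the two series is therefore nonincreasing in $z$, and so nondecreasing in $\tau$. Its logarithmic derivative is $r''/r'+2r+\frac52(v-2r)$. This proves the first claim.

The function $\mathcal G=r'(1+c)^3/z$ is then nondecreasing too. By (3.2),

$$d(r^2)=\mathcal G\,d\Big(\frac{c^2}{(1+c)^2}\Big),$$

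so $v^2$ is a running average of $\mathcal G$. Hence $v$ increases to its limit $2k$, and $\mathcal G\ge v^2$. These are the other two claims.

By (B.4),

$$(e^\tau\eta)'=e^\tau\rho\,\big[r(1-r)^2+(2-3r)r'+r''\big]\ge e^\tau\rho\,\big(2-\tfrac52v\big)r'>0.$$

Since $V$ decreases and $\eta\asymp e^{-k\tau}$, the function $\Gamma$ decreases strictly to zero.

Next, (B.4) gives

$$\omega'=\frac{r'(1-2r+\omega)+r''}{1-r}\ge-\frac{r'}{1-r}\big(\tfrac52v-1-r-\omega\big).$$

To bound the bracket, use the identity

$$2(v-r)(v-2r)-(1-r)\big(\tfrac52v-\tfrac45-3r\big)=r^2-\big(\tfrac72v-\tfrac{11}5\big)r+2\big(v-\tfrac58\big)^2+\tfrac3{160}.$$

Its right side is positive, because $\frac72v-\frac{11}5\le0.2675$ and $0.2675^2/4<\frac3{160}$. With (B.4), this gives $2\omega\ge\frac52v-\frac45-r$. The bracket is therefore at most $\omega-\frac15\le\frac54\omega^2$, and

$$\mathcal V:=\int\big((1/\omega)'\big)_+\le\frac54\log\frac1{1-k}<0.55.\tag{B.5}$$

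Since $r\le2kc/(1+c)$,

$$I=\int_0^1rc\,dc\le(2\log2-1)k<0.387k<0.137.\tag{B.6}$$

By (3.2), $r/c$ decreases to $k$ as $\tau$ grows. As $(\operatorname{artanh}c)'=r/c$, it follows that $\tau r\le c\operatorname{artanh}c$. Hence

$$I\int\Pi=\int\tau h\eta\le\int\tau h^2\le\int_0^1c^2\operatorname{artanh}c\,dc=\frac{\log2}3+\frac16<0.4.\tag{B.7}$$

Finally, $r\ge kc$ and (B.4) give $r'\ge k^2(1-c)$. Thus

$$\omega\ge r+r'\ge k^2+k(1-k)c\ge2k\sqrt{k(1-k)c}=:\underline\omega.\tag{B.8}$$

### B.3 The response of the variance

The quantity $1-P/f$ is the mean of $\delta_n$ under weights proportional to $f_nz^n$. Its derivative in $\log z$ is the covariance of $n$ and $\delta_n$. This covariance lies between $0$ and the mean of $n(\delta_n-\delta_0)$. So $\xi$ is nondecreasing in $\tau$, and by (B.1) and (B.2),

$$d\xi\le\sum_{n\ge1}M_n(1-\nu_n)\,\frac{2n\ell_n}{2n+1}\,|d(z^n)|.$$

We use three bounds:

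$$\sum_{n\ge1}M_n(1-\nu_n)=\sum_{n\ge1}\frac{M_n-M_{n+1}}{1+\nu_n}\le\frac{\nu^2}{1+\nu},$$

$$\frac{2n\ell_n}{2n+1}\le\frac13,\qquad\frac{2n\ell_n}{2n+1}\int_0^1\frac{d(z^n)}{(1-z)^{1/4}}\le\frac{16}{35}.$$

In the second bound, consecutive terms have ratio $(2n+1)^2/(2n(2n+3))<1$, so the maximum is at $n=1$. In the third, this ratio is multiplied by $(4n+4)/(4n+3)$. The product is below one exactly when $n\ge2$, so the maximum is at $n=2$.

It follows that $\xi(\infty)\le\nu/6$. Since $\lambda_0+\xi(\infty)=1-\delta_0=\nu$, we have

$$\lambda_0\ge5\nu/6,\qquad\xi(\infty)\le\lambda_0/5.$$

Using (B.3) and $\nu/(1+\nu)\le\sqrt\nu/2\le\frac12$, we also obtain

$$\mathcal Y:=\int\Big(1+\frac1{\underline\omega}\Big)d\xi\le\frac{\nu^2}{1+\nu}\Big(\frac13+\frac8{35k\sqrt{k(1-k)}}\Big)\le\frac\nu k\Big(\frac k6+\frac{4\sqrt5}{35}\Big)<0.315\,\frac\nu k.$$

Since $\underline\omega$ increases, (B.8) gives $0\le G\le\mathcal Y$. Since $G(0)=0$,

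$$\int|G'|\le2\int(G')_+\le2\big(\mathcal Y+\xi(\infty)\mathcal V\big).$$

Combining these bounds with (B.3), (B.6) and (B.7) yields

$$I\int\Pi G\le0.4\cdot0.315\sqrt{13}<0.455,$$

$$\frac{2I}{\lambda_0}\int|G'|\le4\cdot0.387\cdot\tfrac65\cdot0.315+\tfrac45I\mathcal V<0.586+\tfrac45I\mathcal V.$$

By (B.5) and (B.6), the left side of (3.3) is at most

$$2.8\cdot0.137\cdot0.55+\sqrt{0.455^2+0.586^2}<0.211+0.742<1.\qquad∎$$

## References

1. H. Sompolinsky, A. Crisanti and H. J. Sommers, "Chaos in random neural networks," *Phys. Rev. Lett.* **61** (1988) 259.
2. D. Sussillo and L. F. Abbott, "Generating coherent patterns of activity from chaotic neural networks," *Neuron* **63** (2009) 544.
3. A. Rivkind and O. Barak, "Local dynamics in trained recurrent neural networks," *Phys. Rev. Lett.* **118** (2017) 258101.
4. F. Mastrogiuseppe and S. Ostojic, "Linking connectivity, dynamics, and computations in low-rank recurrent neural networks," *Neuron* **99** (2018) 609.
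5. F. Schuessler, F. Mastrogiuseppe, A. Dubreuil, S. Ostojic and O. Barak, "The interplay between randomness and structure during learning in RNNs," arXiv:2006.11036.
6. B. Bordelon, J. Cotler, C. Pehlevan and J. A. Zavatone-Veth, "Dynamics of learning to integrate in linear recurrent neural networks," arXiv:2503.18754.
7. S. J. Fournier and P. Urbani, "Statistical physics of learning in high-dimensional chaotic systems," arXiv:2306.01477.
8. V. Vaidya, "Learning-induced dynamical transition in recurrent neural networks," arXiv:2609.19288.
9. A. Crisanti and H. Sompolinsky, "Path integral approach to random neural networks," *Phys. Rev. E* **98** (2018) 062120.
10. J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.* **34** (1973) 251.
11. E. Lenzmann and J. Sok, "A sharp rearrangement principle in Fourier space and symmetry results for PDEs with arbitrary order," *Int. Math. Res. Not.* (2021).
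12. A. Szulkin and T. Weth, "The method of Nehari manifold," in *Handbook of Nonconvex Analysis and Applications*, International Press (2010).
13. D. F. Andrews and C. L. Mallows, "Scale mixtures of normal distributions," *J. R. Stat. Soc. B* **36** (1974) 99.
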